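# Optimal PAC Learning from Weakly Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study realizable binary classification when the training examples are dependent and have no temporal order, as happens for data on a network. Dependence is measured by the total influence $K$ that revealing one example has on the conditional laws of all the examples. We show that bagging an empirical risk minimizer with fixed tie-breaking learns every class of VC dimension $d$, to error $\varepsilon$ and with confidence $1-\delta$, from $O[K\{d+\log(1/\delta)\}/\varepsilon]$ examples. No learner does better. Consequently, the optimal sample complexity for independent data persists under Dobrushin's condition, with no logarithmic loss, when the influence matrix is symmetric or known. The main tool is a decoupling inequality that compares leave-one-out error with error on an independent test point.

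## 1 Introduction

Realizable binary classification is the basic problem of probably approximately correct (PAC) learning. Let $\mathcal H$ be a class of binary functions with VC dimension $d$. A learner sees points $X_1,\ldots,X_n$ with marginal law $\mu$, labeled by an unknown $h^*\in\mathcal H$. It seeks a classifier $h$ with small error $\operatorname{err}(h)=\mu\{x:h(x)\ne h^*(x)\}$.

For independent points, the best error attainable with probability $1-\delta$ is of order
$$\frac{d+\log(1/\delta)}{n}. \tag{1.1}$$
The lower bound is due to Blumer et al. (1989) and Ehrenfeucht et al. (1989). Haussler et al. (1994) attained the optimal expected error, and Hanneke (2016) attained (1.1). Other optimal learners were given by Larsen (2023), who analyzed bagging, and by Aden-Ali et al. (2023). An arbitrary empirical risk minimizer can lose a factor $\log(n/d)$ (Auer and Ortner, 2007), so no bound that is uniform over consistent hypotheses can yield (1.1).

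Examples collected on a social network or a spatial domain are rarely independent. They also lack the ordering needed for the blocking arguments used with time series (Yu, 1994). Dagan et al. (2019) proposed to model such data by Dobrushin's condition, which requires a matrix $A$ of pairwise influences to have norm at most $\alpha<1$. They proved agnostic learnability from $\widetilde O(d/\varepsilon^2)$ examples for fixed $\alpha$, and asked whether uniform convergence holds. The recent preprint arXiv:2612.24970 addresses that question and optimal agnostic learning.

These agnostic rates are of order $n^{-1/2}$. To our knowledge, whether (1.1) survives weak dependence has remained open. The known proofs of (1.1) use either independence between parts of the sample or exchangeability of the test point with the training points. Both properties can fail for arbitrarily small $\alpha$. In a different model, Larsen et al. (2026) show that the known optimal learners lose their optimality when correctly labeled points that depend on the sample are added.

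In this paper we show that (1.1) does survive. If the total influence of the sample, defined in §2, is at most $K$, then a bagged classifier $\widehat h$ satisfies
$$\operatorname{err}(\widehat h)\le CK\,\frac{d+\log(1/\delta)}{n}$$
with probability $1-\delta$. This rate is optimal in all four parameters.

Under Dobrushin's condition the bound holds with $K=1/(1-\alpha)$. If the column sums of $A$ are at most $\alpha$, as they are for a symmetric matrix with row sums at most $\alpha$, the learner needs to know only $\alpha$. Otherwise it uses $A$ to discard at most half of the examples. We also show that every empirical risk minimizer, with no knowledge of the dependence, retains its classical rate.

The proof starts from the probability that a random bag misclassifies a point. We bound the square of this probability on held-out sample points by a finite-population version of an argument of Aden-Ali et al. (2024). The main new step transfers this bound to an independent test point. The transfer remains valid after weighting by the conditional probability of a rare event, which gives the optimal dependence on $\delta$.

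## 2 Background

We write $[n]=\{1,\ldots,n\}$, $x_S=(x_i)_{i\in S}$ and $x_{1:k}=(x_1,\ldots,x_k)$. The total variation distance is $\|P-Q\|_{\rm TV}=\sup_B|P(B)-Q(B)|$. The $\ell_p$ operator norm of a matrix is $\|A\|_p$. For nonnegative $A$, the norms $\|A\|_1$ and $\|A\|_\infty$ are the largest column sum and the largest row sum. The letters $C$ and $c$ denote positive universal constants.

The domain $\mathcal X$ is a standard Borel space. The class $\mathcal H$ consists of measurable functions and has VC dimension $d\ge1$. To avoid questions of measurability, we assume that $\mathcal X$ or $\mathcal H$ is countable. No bound depends on their cardinalities.

For a sample $X=(X_1,\ldots,X_n)$, let $\mu$ be the average of the $n$ marginal laws. The error of a classifier is always measured on an independent point from $\mu$.

For $S\subseteq[n]$, let $P_{i|S}$ be the conditional law of $X_i$ given $X_S$. It is a point mass when $i\in S$. We say that $X$ has *total influence at most $K$*, where $K\ge 1$, if for all $S\subset[n]$ and $j\notin S$,
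$$\sum_{i=1}^n\|P_{i|S\cup\{j\}}-P_{i|S}\|_{\rm TV}\le K\quad\text{almost surely}. \tag{2.1}$$
This is a version of $\ell_\infty$-independence (Anari et al., 2020; Kaufman et al., 2022). Independent samples satisfy it with $K=1$.

A nonnegative matrix $A$ with zero diagonal is an *influence matrix* for $X$ if the conditional laws of each $X_i$ given all other coordinates have versions $\pi_i$ such that
$$\|\pi_i(\cdot\mid x_{-i})-\pi_i(\cdot\mid x'_{-i})\|_{\rm TV}\le\sum_{j}A_{ij}\,\mathbb I(x_j\ne x_j')\qquad(x,x'\in\mathcal X^n). \tag{2.2}$$
Dobrushin's condition, as used by Dagan et al. (2019), is $\|A\|_\infty<1$. We allow any of the norms $\|A\|_p$ and write $\Gamma=\sum_{t\ge0}A^t$.

## 3 Bagging for Weakly Dependent Data

Fix a well-ordering of $\mathcal H$, such as an enumeration when $\mathcal H$ is countable. The *first consistent rule* returns the first hypothesis that agrees with all its training labels. It ignores the order of the examples and has the following property:
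$$\text{adding an example that the output classifies correctly does not change the output.} \tag{3.1}$$
This tie-breaking was used by Steinke and Zakynthinou (2020), and (3.1) is closely related to stable compression (Bousquet et al., 2020). Theorem 4.1 holds for any measurable rule that ignores order, returns a consistent member of $\mathcal H$ and satisfies (3.1).

Our estimator is bagging (Breiman, 1996) with $\ell$ bags of size $b$. For each bag, draw $b$ indices independently and uniformly from $[n]$, and apply the first consistent rule to the corresponding labeled examples. Calling the outputs $h_1,\ldots,h_\ell$, we set
$$\widehat h(x)=\operatorname{majority}\{h_1(x),\ldots,h_\ell(x)\}, \tag{3.2}$$
with ties resolved in favor of the label 0. The dependence enters only through the choice of $b$. We take $b$ of order $n/K$. A bag of this size need not be close in total variation to an independent sample.

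## 4 Theoretical Properties

We first give the upper bounds and then show that they are sharp. The proofs are in Appendix A. Throughout, $h^*\in\mathcal H$ and $\delta\in(0,1)$ are arbitrary.

**Theorem 4.1.** Suppose that $X$ has total influence at most $K$. Let $2\le b\le n/(160K)$ and $\ell\ge8\log(2b/\delta)$. With probability at least $1-\delta$, the classifier (3.2) satisfies
$$\operatorname{err}(\widehat h)\le C\,\frac{d+\log(1/\delta)}{b}.$$
In particular, if $n\ge320K$, the choice $b=\lfloor n/(160K)\rfloor$ gives
$$\operatorname{err}(\widehat h)\le CK\,\frac{d+\log(1/\delta)}{n}. \tag{4.1}$$

The same method controls all consistent hypotheses at once, at the price of the usual logarithm.

**Theorem 4.2.** Suppose that $X$ has total influence at most $K$. With probability at least $1-\delta$, every $h\in\mathcal H$ that agrees with $h^*$ on $X_1,\ldots,X_n$ satisfies
$$\operatorname{err}(h)\le \frac{CK}{n}\left\{d\log\Big(e+\frac{n}{Kd}\Big)+\log\frac1\delta\right\}. \tag{4.2}$$

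Both results apply under Dobrushin's condition.

**Corollary 4.3.** Let $A$ be an influence matrix for $X$, let $\alpha\in[0,1)$, and suppose that $(1-\alpha)n\ge1280$. Choose $\ell$ as in Theorem 4.1. Then (4.1) and (4.2) hold with $K=1/(1-\alpha)$ in each of the following cases.

(i) $\|A\|_1\le\alpha$. Here bagging uses the whole sample, with $b=\lfloor(1-\alpha)n/160\rfloor$.

(ii) $\|A\|_p\le\alpha$ for some $p\in[1,\infty]$, and the $X_i$ have a common marginal law. Here bagging uses the indices $j$ with $\sum_i\Gamma_{ij}\le2/(1-\alpha)$, with $b=\lfloor(1-\alpha)n/640\rfloor$.

For the converse, say that a possibly randomized learner *succeeds* on a family of sample laws if $\mathbb P\{\operatorname{err}(\widehat h)>\varepsilon\}\le\delta$ for every law in the family and every $h^*\in\mathcal H$.

**Theorem 4.4.** Let $d\ge2$ and $\varepsilon,\delta\in(0,c)$, and consider samples of size $n$ with a common marginal law.

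(i) Let $K$ be a positive integer. Success on all samples with total influence at most $K$ requires
$$n\ge cK\,\frac{d+\log(1/\delta)}{\varepsilon}.$$

(ii) Let $\alpha\in(0,1)$. Success on all samples with influence matrix $A_{ij}=\alpha/(n-1)$ $(i\ne j)$ requires
$$n\ge \frac{c}{(1-\alpha)\log\{e/(1-\alpha)\}}\cdot\frac{d+\log(1/\delta)}{\varepsilon}.$$

**Remark 4.5.** For every class with $d\ge2$, the sample complexity under (2.1) is therefore $\Theta[K\{d+\log(1/\delta)\}/\varepsilon]$. In the setting of Corollary 4.3 with $\alpha$ fixed, it is $\Theta[\{d+\log(1/\delta)\}/\varepsilon]$, since independent samples satisfy (2.2) for every $A$.

## 5 Implications of the Main Results

We illustrate the conditions with three models.

**Example 5.1.** Let $X$ have density proportional to $\exp\{\sum_{i<j}\psi_{ij}(x_i,x_j)\}$ with respect to a product probability measure. The symmetric matrix with entries $\sup|\psi_{ij}|$ is an influence matrix (Dagan et al., 2019, §2). In the high temperature regime its row sums are at most some $\alpha<1$. Corollary 4.3(i) then gives the rate (1.1) up to a factor $C/(1-\alpha)$. The learner needs neither the potentials nor the interaction graph.

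**Example 5.2.** Let $\lambda$ be a law on $\mathcal X$. Fix a symmetric relation of conflict under which each point conflicts with a set of $\lambda$-measure at most $a/n$, where $a<1/2$. Let $X$ have law $\lambda^{\otimes n}$ conditioned on having no conflicting pair. This describes, for instance, sensors that must be placed some distance apart.

Given the other coordinates, $X_i$ follows $\lambda$ restricted to a set of measure at least $1-a$. Changing one coordinate adds and removes measure at most $a/n$ each. We may thus take $A_{ij}=a/\{n(1-a)\}$, and Corollary 4.3(i) applies with $\alpha=a/(1-a)$.

In this model an independent test point can conflict with the sample with constant probability. It then could not have been a further sample point, so a leave-one-out bound says nothing directly about it.

**Example 5.3.** Let hidden spins $\sigma_1,\ldots,\sigma_n$ follow an Ising model on a graph of maximum degree $\Delta$, with couplings at most $\beta$ in absolute value. Given the spins, draw the $X_i$ independently from two mutually absolutely continuous laws selected by $\sigma_i$. Put $\tau=\tanh\beta$.

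Conditioning on $X_S$ changes only the external fields. For arbitrary fields, changing the value of $\sigma_j$ changes the conditional law of $\sigma_i$ by at most the sum of $\tau^{\rm length}$ over self-avoiding paths from $j$ to $i$ (Weitz, 2006; Chen et al., 2020). Since $X_j$ depends on the other variables only through $\sigma_j$, condition (2.1) holds with
$$K=1+\frac{\Delta\tau}{1-(\Delta-1)\tau}$$
whenever $(\Delta-1)\tau<1$. Theorem 4.1 therefore applies throughout the tree uniqueness regime.

## 6 Discussion

We have determined the sample complexity of realizable PAC learning under bounded total influence. Up to a constant, dependence multiplies the optimal sample size for independent data by $K$, and bagging attains this bound.

Two refinements under Dobrushin's condition remain open. First, our upper and lower bounds differ by a factor $\log\{e/(1-\alpha)\}$ as $\alpha\to1$. Second, when $A$ is unknown and only its row sums are bounded, we prove (4.2) but not (4.1).

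## Appendix A

### Proof of Theorem 4.1

We use three lemmas. The first is the decoupling inequality.

Let $Y_1,Y_2,\ldots$ be an exchangeable sequence in a standard Borel space $\mathcal Y$. Let $\nu_t=\nu_t(Y_{1:t};\cdot)$ be the conditional law of $Y_{t+1}$ given $Y_{1:t}$. In particular, $\nu_0$ is the marginal law.

**Lemma A.1.** Suppose that $\|\nu_t-\nu_{t-1}\|_{\rm TV}\le\eta$ almost surely for all $t\ge 1$, where $\eta>0$, and let $N\eta\le1/40$. For $0\le k\le N$, let $f_k(y_{1:k};x)$ be a bounded measurable function on $\mathcal Y^k\times\mathcal Y$ that is symmetric in $y_1,\ldots,y_k$. Suppose that for $1\le k\le N$ and all $x$,
$$|f_k(y_{1:k};x)-f_{k-1}(y_{1:k-1};x)|\le\Delta_k(y_{1:k}).$$
Put $D_k=\mathbb E\,\Delta_k(Y_{1:k})^2$ and $R_k=\sum_{l=1}^k2^{l-k}D_l$. Then for $0\le k\le N$,
$$\mathbb E\int f_k(Y_{1:k};x)^2\,\nu_0(dx)\le2\,\mathbb E f_k(Y_{1:k};Y_{k+1})^2+R_k.$$

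*Proof.* We prove a stronger statement by induction on $k$. Call a nonnegative kernel $M(y_{1:t},y;dx)$ of total mass at most one a *kernel of order $t$*. For $t\le s\le k$, define
$$U_k(M,s)=\mathbb E\int\nu_s(dy)\int M(Y_{1:t},y;dx)\,f_k(Y_{1:k};x)^2 .$$
We claim that for every $t\le k$ and every kernel $M$ of order $t$,
$$\max_{t\le s\le k}U_k(M,s)\le2\min_{t\le s\le k}U_k(M,s)+R_k. \tag{A.1}$$
The lemma follows by taking $t=0$, letting $M(y;\cdot)$ be the point mass at $y$, and comparing $s=0$ with $s=k$.

The claim is trivial when $t=k$, and hence when $k=0$. Assume it for $k-1$. Fix $M$ of order $t<k$, and fix $s$ with $t<s\le k$. Using the variation measure, define
$$G(y_{1:s-1},z;dy)=\frac1{2\eta}\,\big|\nu_s(y_{1:s-1},z;\cdot)-\nu_{s-1}(y_{1:s-1};\cdot)\big|(dy).$$
Set $G=0$ on the null set where its mass exceeds one. Then $G$ is a kernel of order $s-1$. So is the composition $M'=GM$, which first applies $G$ and then $M$.

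We first show that, almost surely,
$$\int\nu_{s-1}(dz)\,G(Y_{1:s-1},z;\cdot)\le\nu_{s-1}(\cdot). \tag{A.2}$$
Given $Y_{1:s-1}$, the pair $(Y_s,Y_{s+1})$ is exchangeable. Hence the signed measure
$$\nu_{s-1}(dz)\{\nu_s(Y_{1:s-1},z;dy)-\nu_{s-1}(dy)\}$$
is symmetric in $(z,y)$. Its variation measure, which equals $2\eta\,\nu_{s-1}(dz)G(Y_{1:s-1},z;dy)$, is then also symmetric. The first marginal of this measure is at most $2\eta\nu_{s-1}$, so the second is too. This proves (A.2).

Next we bound one increment of $U_k(M,\cdot)$:
$$\begin{aligned}
|U_k(M,s)-U_k(M,s-1)|&\le2\eta\,\mathbb E\int M'(Y_{1:s-1},Y_s;dx)\,f_k(Y_{1:k};x)^2\\
&=2\eta\,\mathbb E\int M'(Y_{1:s-1},Y_k;dx)\,f_k(Y_{1:k};x)^2\\
&\le4\eta\,\{U_{k-1}(M',k-1)+D_k\}.
\end{aligned}$$
The equality exchanges $Y_s$ and $Y_k$ and uses the symmetry of $f_k$. The last line uses $f_k^2\le2f_{k-1}^2+2\Delta_k^2$ and then integrates out $Y_k$.

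Applying in turn the induction hypothesis, (A.2), and $f_{k-1}^2\le2f_k^2+2\Delta_k^2$, we obtain
$$\begin{aligned}
U_{k-1}(M',k-1)&\le2U_{k-1}(M',s-1)+R_{k-1}\\
&\le2U_{k-1}(M,s-1)+R_{k-1}\\
&\le4U_k(M,s-1)+4D_k+R_{k-1}.
\end{aligned}$$

Let $U^+$ and $U^-$ be the maximum and the minimum in (A.1). Both are finite. Each increment is at most $\eta(16U^++20D_k+4R_{k-1})$. There are at most $k$ increments and $k\eta\le1/40$, so
$$U^+-U^-\le\tfrac25U^++\tfrac12D_k+\tfrac1{10}R_{k-1}.$$
Therefore $U^+\le2U^-+D_k+R_{k-1}/2=2U^-+R_k$. □

We apply Lemma A.1 to the bootstrap sequence. Let $J_1,J_2,\ldots$ be independent and uniform on $[n]$, independent of $X$. Put
$$Y_t=(J_t,X_{J_t})\in\mathcal Y=[n]\times\mathcal X.$$
Given $X$, the $Y_t$ are independent and identically distributed. They are thus exchangeable, and remain so conditionally on any event determined by $X$.

Let $S_t=\{J_1,\ldots,J_t\}$. The law $\nu_t$ picks a uniform index $i$ and then a point from $P_{i|S_t}$. Hence (2.1) gives
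$$\|\nu_t-\nu_{t-1}\|_{\rm TV}=\frac1n\sum_{i=1}^n\|P_{i|S_t}-P_{i|S_{t-1}}\|_{\rm TV}\le\frac Kn. \tag{A.3}$$
The second marginal of $\nu_0$ is $\mu$. We regard functions on $\mathcal X$ as functions on $\mathcal Y$ through the second coordinate.

The second lemma is a conditional form of the first. Conditioning on a rare event and paying its relative entropy is an idea of Marton (1986). Averaging over sample sizes to obtain confidence from leave-one-out bounds appears in Aden-Ali et al. (2023).

**Lemma A.2.** Let $1\le m\le n/(80K)$. For $m\le k\le2m$, let $q_k(y_{1:k};x)\in[0,1]$ be measurable and symmetric in $y_1,\ldots,y_k$. Suppose that for $m<k\le2m$ and all $x$,
$$q_{k-1}(y_{1:k-1};y_k)\le\zeta_k(y_{1:k}),\qquad|q_k(y_{1:k};x)-q_{k-1}(y_{1:k-1};x)|\le\zeta_k(y_{1:k}). \tag{A.4}$$
Let $\mathcal E$ be an event determined by $X$, with $\mathbb P(\mathcal E)=e^{-L}>0$. If $\mathbb E\{\zeta_k(Y_{1:k})^2\mid\mathcal E\}\le\rho$ for $m<k\le2m$, then
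$$\frac1m\sum_{k=m}^{2m-1}\mathbb E\left\{\int q_k(Y_{1:k};x)^2\,\nu_0(dx)\,\Big|\,\mathcal E\right\}\le8\rho+\frac{8L+2}{m}.$$

*Proof.* Let $w_k=\mathbb P(\mathcal E\mid Y_{1:k})/\mathbb P(\mathcal E)$. This is a martingale with $w_0=1$. By exchangeability, we may take $w_k$ to be a symmetric function of $Y_{1:k}$ with values in $[0,e^L]$.

Put $H_k=\mathbb E(\sqrt{w_k}-\sqrt{w_{k-1}})^2$. The inequality $(\sqrt u-\sqrt v)^2\le u\log(u/v)-u+v$ and the martingale property give
$$H_k\le\mathbb E(w_k\log w_k)-\mathbb E(w_{k-1}\log w_{k-1}).$$
Hence $\sum_kH_k\le L$.

Define $f_k=\sqrt{w_k}\,q_k$ for $m\le k\le 2m$, and $f_k=0$ for $k<m$. In Lemma A.1 we may take $\Delta_k=0$ for $k<m$, $\Delta_m=\sqrt{w_m}$, and
$$\Delta_k=\sqrt{w_k}\,\zeta_k+|\sqrt{w_k}-\sqrt{w_{k-1}}|\qquad(m<k\le2m).$$
Thus $D_m=1$, and $D_k\le2\rho+2H_k$ for $k>m$. The first inequality in (A.4) also gives $0\le f_k(Y_{1:k};Y_{k+1})\le\Delta_{k+1}$ for $m\le k<2m$.

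By (A.3), Lemma A.1 applies with $\eta=K/n$ and $N=2m$. Summing its conclusion over $k$ yields
$$\sum_{k=m}^{2m-1}\mathbb E\int f_k^2\,d\nu_0\le2\sum_{k=m+1}^{2m}D_k+2\sum_{k=m}^{2m-1}D_k\le8m\rho+8L+2.$$
Finally, $\mathbb E\int f_k^2\,d\nu_0=\mathbb E(\int q_k^2\,d\nu_0\mid\mathcal E)$. □

The third lemma is combinatorial. Given points $y_1,\ldots,y_k$ and $I\subseteq[k]$, let $h_I$ be the output of the first consistent rule on $(y_i)_{i\in I}$, labeled by $h^*$. Define
$$q_k^{(r)}(y_{1:k};x)=\binom kr^{-1}\sum_{I\subseteq[k],\,|I|=r}\mathbb I\{h_I(x)\ne h^*(x)\}.$$
As in Aden-Ali et al. (2024), we apply a VC bound to the points that are most often misclassified.

**Lemma A.3.** Let $N/8\le r\le N/2$. Under any exchangeable law of $Y_{1:N}$,
$$\mathbb E\,q_{N-1}^{(r)}(Y_{1:N-1};Y_N)^2\le\frac{1281\,d}{N}.$$
If $N\ge d$, then also $\mathbb E\,q_{N-1}^{(r)}(Y_{1:N-1};Y_N)\le16(d/N)\log(eN/d)$.

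*Proof.* Fix $y_{1:N}$, and let $I$ be a uniform $r$-subset of $[N]$. Since $\mathbb P(j\notin I)\ge1/2$,
$$a_j:=q_{N-1}^{(r)}(y_{[N]\setminus\{j\}};y_j)\le2\,\mathbb P\{h_I(y_j)\ne h^*(y_j)\}.$$

Fix $S\subseteq[N]$ with $|S|=s\ge d$, and let $W$ be the set of indices in $S$ at which $h_I$ errs. By Sauer's lemma, $W$ takes at most $(es/d)^d$ values. Consistency forces $W\cap I=\emptyset$, so each value $B$ has probability at most $(1-r/N)^{|B|}\le e^{-|B|/8}$. Thus $\mathbb E\,e^{|W|/8}\le(es/d)^d$, and Jensen's inequality gives
$$\sum_{j\in S}a_j\le2\,\mathbb E|W|\le16\,d\log(es/d). \tag{A.5}$$

For $s\ge d$, the $s$-th largest $a_j$ is therefore at most $16(d/s)\log(es/d)$. Since $a_j\le1$ and $u^{-1}\log(eu)$ decreases on $[1,\infty)$,
$$\sum_{j=1}^Na_j^2\le d+256\,d\int_1^\infty\frac{\log^2(eu)}{u^2}\,du=1281\,d.$$
Averaging this bound, and (A.5) with $S=[N]$, over an exchangeable law proves both claims. □

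*Proof of Theorem 4.1.* Take $m=2b$ and $q_k=q_k^{(b)}$. We first verify (A.4) for $2b<k\le4b$.

Let $I$ be a uniform $b$-subset of $[k]$. If $k\notin I$, put $I'=I$. Otherwise put $I_0=I\setminus\{k\}$ and $I'=I_0\cup\{j\}$, with $j$ uniform on $[k-1]\setminus I_0$. In either case $I'$ is a uniform $b$-subset of $[k-1]$. In the second case, (3.1) gives $h_I=h_{I_0}=h_{I'}$ unless $h_{I_0}$ errs at $y_k$ or at $y_j$. Hence (A.4) holds with
$$\zeta_k=q_{k-1}^{(b)}(y_{1:k-1};y_k)+q_{k-1}^{(b-1)}(y_{1:k-1};y_k)+\frac1{k-1}\sum_{j<k}q_{k-2}^{(b-1)}(y_{[k-1]\setminus\{j\}};y_j).$$
Because $b\ge2$, Lemma A.3 applies to the pairs $(N,r)=(k,b)$, $(k,b-1)$ and $(k-1,b-1)$. By the triangle inequality in $L^2$, under every exchangeable law,
$$\mathbb E\,\zeta_k^2\le\frac{9\cdot1281\,d}{2b}\le\rho:=\frac{6000\,d}{b}.$$

Let $q(x)$ be the conditional probability, given $X$, that the hypothesis from one bag errs at $x$. Put $V=\int q^2\,d\mu$. Since $\mathbb E\{q_k(Y_{1:k};x)\mid X\}=q(x)$, Jensen's inequality gives
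$$V\le\mathbb E\Big(\int q_k^2\,d\nu_0\,\Big|\,X\Big).$$
Set
$$v=8\rho+\frac{8\log(2/\delta)+2}{2b},\qquad\mathcal E=\{V>v\}.$$
If $\mathbb P(\mathcal E)>\delta/2$, Lemma A.2 gives $v<\mathbb E(V\mid\mathcal E)\le v$, a contradiction. Thus $V\le v$ with probability at least $1-\delta/2$.

It remains to account for the finite number of bags. The set $\{q>1/4\}$ has $\mu$-measure at most $16V$. At a point with $q(x)\le1/4$, Hoeffding's inequality shows that at least half of the bags err with conditional probability at most $e^{-\ell/8}\le\delta/(2b)$. By Markov's inequality, the measure of such misclassified points exceeds $1/b$ with probability at most $\delta/2$. Therefore $\operatorname{err}(\widehat h)\le16v+1/b$ with probability at least $1-\delta$. □

### Proof of Theorem 4.2

Let $b=\lfloor n/(160K)\rfloor$ and $m=2b$. If $b<d$, the right side of (4.2) exceeds one for a large enough $C$. Assume therefore that $b\ge d$, and put
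$$\rho=\frac{4d}{b}\log\frac{4eb}{d},\qquad v=8\rho+\frac{8\log(1/\delta)+2}{m}.$$
For the analysis, well-order $\mathcal H$ so that the hypotheses with error greater than $v$ come first. This order depends on $\mu$ and $h^*$, but not on the sample. Let $\mathcal E$ be the event that one of these hypotheses is consistent with the whole sample.

Take $q_k(y_{1:k};x)=\mathbb I\{h_{[k]}(x)\ne h^*(x)\}$. By (3.1), condition (A.4) holds with the indicator $\zeta_k=q_{k-1}(y_{1:k-1};y_k)$.

Suppose that $\mathbb P(\mathcal E)>\delta$. For $m<k\le2m$, put $r=k-1$ and $N=2r\ge4b$. Exchangeability given $\mathcal E$ and Lemma A.3 yield
$$\mathbb E(\zeta_k^2\mid\mathcal E)=\mathbb E\{q_{N-1}^{(r)}(Y_{1:N-1};Y_N)\mid\mathcal E\}\le\rho.$$
On $\mathcal E$, the first hypothesis consistent with any subsample has error greater than $v$. Thus $\int q_k^2\,d\nu_0>v$ on $\mathcal E$ for all $k$, which contradicts Lemma A.2. Hence $\mathbb P(\mathcal E)\le\delta$. Since $n/(320K)\le b\le n/(160K)$, this proves (4.2). □

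### Proof of Corollary 4.3

The following is a form of Dobrushin's comparison theorem (Dobrushin, 1970; Föllmer, 1982). We include a proof for general domains.

**Lemma A.4.** Let $A$ be an influence matrix with spectral radius less than one. For all $i$, $S$ and $j\notin S$, we have $\|P_{i|S\cup\{j\}}-P_{i|S}\|_{\rm TV}\le\Gamma_{ij}$ almost surely.

*Proof.* Put $S'=S\cup\{j\}$. The claim is immediate for $i\in S'$, because $\Gamma_{jj}\ge1$. Let $i\notin S'$.

For a bounded function $g$ on $\mathcal X^n$, let $o_u(g)$ be the supremum of its changes when only coordinate $u$ varies. Let $\pi_lg$ be its integral in coordinate $l$ against $\pi_l(\cdot\mid x_{-l})$. By (2.2),
$$o_l(\pi_lg)=0,\qquad o_u(\pi_lg)\le o_u(g)+o_l(g)A_{lu}\quad(u\ne l).$$

Fix a measurable set $B$, and define
$$g_0(x)=\mathbb I(x_i\in B),\qquad g_{t+1}=\frac1n\Big(|S'|\,g_t+\sum_{l\notin S'}\pi_lg_t\Big).$$
Then $\mathbb E\{g_t(X)\mid X_{S'}\}=P_{i|S'}(B)$ for every $t$. Let $v_t$ be the row vector with entries $o_u(g_t)\,\mathbb I(u\notin S')$. The bounds above give, entrywise,
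$$v_{t+1}\le(1-1/n)v_t+v_tA/n,\qquad o_j(g_{t+1})\le o_j(g_t)+(v_tA)_j/n.$$
The first recursion shows that $\sum_tv_t$ is at most $n$ times row $i$ of $\Gamma$. Hence $\|v_t\|_1\to0$. The second then gives $o_j(g_t)\le(\Gamma A)_{ij}=\Gamma_{ij}$.

Fixing the coordinates outside $S'$ at arbitrary values changes $g_t$ by at most $\|v_t\|_1$. So $P_{i|S'}(B)$ is within $\|v_t\|_1$ of a function of $X_{S'}$ that varies by at most $\Gamma_{ij}$ in coordinate $j$. Taking the conditional expectation given $X_S$ yields
$$|P_{i|S'}(B)-P_{i|S}(B)|\le\Gamma_{ij}+2\|v_t\|_1.$$
Let $t\to\infty$, and take the supremum over $B$ in a countable generating algebra. □

*Proof of Corollary 4.3.* In case (i), Lemma A.4 bounds the total influence by $\|\Gamma\|_1\le1/(1-\alpha)$, and both theorems apply directly.

In case (ii), Hölder's inequality gives $\sum_{i,j}\Gamma_{ij}\le n\|\Gamma\|_p\le n/(1-\alpha)$. At least $n/2$ columns of $\Gamma$ therefore have sum at most $2/(1-\alpha)$. By Lemma A.4, the corresponding subsample has total influence at most $2/(1-\alpha)$, and its average marginal is $\mu$. Apply both theorems to this subsample. Any hypothesis consistent with the whole sample is consistent with the subsample, so (4.2) requires no knowledge of $A$. □

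### Proof of Theorem 4.4

We use the lower bound of Blumer et al. (1989) and Ehrenfeucht et al. (1989). There is a universal $c_0>0$ such that, for $d\ge2$ and $\varepsilon,\delta<c_0$, success on independent and identically distributed samples requires at least
$$M(\varepsilon,\delta)=c_0\{d+\log(1/\delta)\}/\varepsilon$$
examples, even for randomized learners. We take $c$ small enough that $2\delta<c_0$, $\varepsilon<c_0$ and $M(\varepsilon,2\delta)\ge4$.

For (i), draw $\lceil n/K\rceil$ independent points from $\mu$, repeat each $K$ times, and keep the first $n$ entries. Revealing a coordinate affects only its own block, so (2.1) holds. A successful learner thus yields a learner for $\lceil n/K\rceil$ independent examples. Hence $n\ge K\{M(\varepsilon,\delta)-1\}$, which proves (i).

For (ii), put $\theta=(n-1)(1-\alpha)/\alpha$. Let $X_i$ be a fresh draw from $\mu$ with probability $\theta/(\theta+i-1)$, and otherwise a copy of a uniformly chosen earlier entry. This Pólya sequence is exchangeable with marginal $\mu$ (Blackwell and MacQueen, 1973). Its conditional laws are
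$$\pi_i(B\mid x_{-i})=\frac{\theta\mu(B)+\sum_{j\ne i}\mathbb I(x_j\in B)}{\theta+n-1},$$
so $A_{ij}=\alpha/(n-1)$ is an influence matrix. The number $F$ of fresh draws satisfies
$$\mathbb EF\le1+\theta\log\Big(1+\frac{n-1}\theta\Big)\le1+(1-\alpha)\,n\log\frac e{1-\alpha}.$$

The copying pattern is independent of the fresh draws, and its law does not involve $\mu$. Condition it on $F\le2\,\mathbb EF$, an event of probability at least $1/2$. The resulting sample can be simulated from $\lfloor2\,\mathbb EF\rfloor$ independent examples, and the learner fails on it with probability at most $2\delta$. Hence $2\,\mathbb EF\ge M(\varepsilon,2\delta)$, which proves (ii). □
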